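\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\trace}{trace}

\title{PSTrek by Comparison:\\ A Short Proof of Invexity for No-Trek Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power-series trek (PSTrek) penalty of Bleile, Lumpp, and Drton encodes known marginal independencies in gradient-based structure learning. Their two main theorems state that the penalty is continuously differentiable and detects treks exactly, and that it is invex, also in combination with acyclicity penalties. The original proofs expand the penalty over all treks and differentiate the expansion term by term. We prove both theorems at full strength without that expansion. Invexity follows from one comparison of function values: if every entry of a non-negative adjacency matrix shrinks to at most a fraction $c$ of its value, then so does the penalty. The argument treats trek penalties, acyclicity penalties, and their combinations at once, and it needs no formula for any gradient.
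\end{abstract}

\noindent\textbf{Keywords:} Causal discovery, invexity, marginal independence, non-negative matrices, treks

\section{Introduction}

Gradient-based structure learning searches for a causal graph by minimizing a score together with penalties that vanish on the permitted graphs. Such a penalty should be smooth and have the intended zero set. Since it is usually non-convex, one also wants to know that its gradient cannot vanish while the constraint is violated. \citet{bleile2026} establish these properties for their PSTrek penalty, which forbids treks between given pairs of nodes. They do so in two theorems, titled \emph{PSTrek characterization of treks} and \emph{Invexity of PSTrek constraints}.

Their proof of invexity has four steps. The penalty is written as a sum of monomials indexed by treks, of which a cyclic graph may have infinitely many. Each monomial is differentiated along the ray through the weight matrix, with repeated edges counted by multiplicity. The derivative is then exchanged with the infinite sum. Finally, acyclicity penalties are handled by a second expansion, over closed walks.

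In this work, we replace all four steps by the observation that, for non-negative matrices $A,B$ and $c\in[0,1]$,
\begin{equation}\label{eq:powers}
  B\leq cA \quad\Longrightarrow\quad B^k\leq c^kA^k\leq cA^k \quad\text{for all } k\geq1,
\end{equation}
where inequalities are entrywise. The last bound has the same factor $c$ for every $k$, so it passes directly to the penalty. Scaling the weight matrix down therefore lowers a positive penalty to first order, and the matrix cannot be stationary. We state the results in Section~\ref{sec:constraints} and prove them in Appendix~\ref{app:proofs}, without using any result of \citet{bleile2026}.

\subsection{Related Work}

Smooth acyclicity penalties originate with \citet{zheng2018}. They were extended to traces of general polynomials and power series by \citet{wei2020}, \citet{nazaret2024}, and \citet{zhang2025}. \citet{wei2020} note that trace penalties are monotone on non-negative matrices and characterize acyclicity through the gradient, and \citet{bello2022} point out the invexity of such penalties. These analyses rest on the identity $\nabla\trace f(A)=f'(A)^\top$, which is specific to the trace.

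For binary adjacency matrices of acyclic graphs, \citet{deligeorgaki2024} detect treks with the Gram matrix of the path matrix. \citet{zhou2025} relax the common-ancestor condition in a different way, using soft logic. The definitions and the two theorems considered here are due to \citet{bleile2026}, whose proofs are the only earlier ones we know. We keep their idea of testing stationarity in the radial direction. Our proof of the characterization uses the same standard analyticity argument as theirs, and it builds on their remark that the matrix series has the zero pattern of the path matrix. The main simplification thus lies in the invexity theorem.

Invex functions go back to \citet{hanson1981}; see \citet{benisrael1986} for their description by stationary points. Monotone functions with $P(cA)\leq cP(A)$ for $c\in[0,1]$ are known in abstract convexity as \emph{increasing radiant} functions \citep[see, e.g.,][]{sharikov2003}. Differentiating a scaling inequality is a one-sided form of Euler's argument for homogeneous functions. Our contribution is to see that these classical ideas suffice, because at a fixed weight matrix each adjacency mapping can be compared with a power function.

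\section{Preliminaries}

\subsection{Graphical Concepts}

A matrix $W\in\R^{d\times d}$ defines a directed graph $G_W$ on $[d]=\{1,\dots,d\}$ whose edges $u\to v$ are the positions with $W_{uv}\neq0$. Cycles and self-loops are allowed. The set $\an(i)$ of \emph{ancestors} of $i$ consists of the nodes from which a directed walk, possibly of length zero, leads to $i$. An $i$-$j$-\emph{trek} is a pair of such walks that start at the same node and end at $i$ and $j$. Hence an $i$-$j$-trek exists exactly when $\an(i)\cap\an(j)\neq\emptyset$.

\subsection{Matrix Power Series}

Throughout, $a=(a_k)_{k\geq0}$ is a sequence of non-negative numbers, and $R_a$ is the radius of convergence of $f_a(x)=\sum_{k\geq0}a_kx^k$. We write $\rho$ for the spectral radius and $\inner{\cdot}{\cdot}$ for the Frobenius inner product. Two textbook facts are needed, and only to show that the penalties are well defined and smooth.
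\begin{enumerate}
  \item[(F1)] For $A\in\C^{d\times d}$, $\rho(A)$ is the infimum of $\norm{A}$ over all submultiplicative norms on $\C^{d\times d}$ \citep[Theorem~5.6.9 and Lemma~5.6.10]{horn2013}.
  \item[(F2)] A uniform limit of holomorphic functions on an open subset of $\C^n$ is holomorphic, and hence smooth \citep[Section~2.2]{hormander1990}.
\end{enumerate}

\section{Trek Constraints}\label{sec:constraints}

\subsection{Power Series Trek Constraint}

To prevent cancellation between walks, signed weights are first made non-negative by a function that acts on each entry.

\begin{definition}[Admissible adjacency mapping]
We call $\phi\in C^1(\R)$ \emph{admissible} if it vanishes at zero and is positive elsewhere. It is \emph{radially admissible} if, in addition, $x\phi'(x)>0$ whenever $x\neq0$.
\end{definition}

\begin{definition}[PSTrek and PSTrace constraints]
Let $\phi$ be admissible, and let $\D_{a,\phi}$ be the set of all $W\in\R^{d\times d}$ with $\rho(\phi(W))<R_a$. For $W\in\D_{a,\phi}$, the \emph{PSTrek} matrix and the \emph{PSTrace} acyclicity constraint are
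\[
  h_{a,\phi}(W)=f_a(\phi(W))^\top f_a(\phi(W)),
  \qquad
  g_{a,\phi}(W)=\trace f_a(\phi(W))-a_0d.
\]
\end{definition}

\begin{theorem}[PSTrek characterization of treks; \citealp{bleile2026}]\label{th:char}
Let $\phi$ be admissible.
\begin{enumerate}
  \item[(i)] The set $\D_{a,\phi}$ is open, and $h_{a,\phi}$ and $g_{a,\phi}$ are continuously differentiable on it.
  \item[(ii)] Suppose that $a_0,\dots,a_{d-1}>0$. For $W\in\D_{a,\phi}$ and $i\neq j$, the entry $h_{a,\phi}(W)_{ij}$ is zero if and only if $G_W$ has no $i$-$j$-trek.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:char} for the proof. Part (ii) holds because the columns of $f_a(\phi(W))$ are non-negative vectors whose supports are the ancestor sets.

\subsection{Comparison and Invexity}

We now regard the constraints as functions of the non-negative matrix $A=\phi(W)$. Apart from differentiability, the following consequence of \eqref{eq:powers} is all that we need to know about them.

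\begin{lemma}[Comparison]\label{lem:comp}
Let $P(A)$ be either $(f_a(A)^\top f_a(A))_{ij}$ with $i\neq j$, or $\trace f_a(A)-a_0d$. If $A$ and $B$ are non-negative matrices with spectral radii below $R_a$, and $c\in[0,1]$, then
\[
  B\leq cA\quad\Longrightarrow\quad 0\leq P(B)\leq cP(A).
\]
\end{lemma}

\begin{theorem}[Invexity of PSTrek constraints; \citealp{bleile2026}]\label{th:invex}
Let $F$ be a finite non-negative linear combination of functions $h_{a,\phi}(\cdot)_{ij}$ with $i\neq j$ and functions $g_{a,\phi}$. Each summand may have its own sequence $a$ and its own radially admissible $\phi$. Let $\D$ be the intersection of their domains. Then for every $W\in\D$ there is a $\kappa>0$ such that
\begin{equation}\label{eq:euler}
  \inner{\nabla F(W)}{W}\geq\kappa F(W)\geq0.
\end{equation}
In particular, $F$ is invex: every stationary point in $\D$ is a zero of $F$ and a global minimizer.
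\end{theorem}

This formulation includes the corollary of \citet{bleile2026} on independent choices of sequences and mappings, and it does not require any $a_k$ to be positive. The lemma and the theorem are proven in Appendix~\ref{app:invex}.

For the usual choice $\phi(x)=x^2$, we have $\phi(tW)=t^2\phi(W)$. The lemma gives $F(tW)\leq t^2F(W)$ for $t\in[0,1]$, with equality at $t=1$, and comparing slopes there yields \eqref{eq:euler} with $\kappa=2$. The general case is the same with $t^\kappa$ in place of $t^2$ and $t$ close to one. A suitable exponent exists because $W$ has only finitely many entries.

\begin{remark}[Combinatorial viewpoint]
Separately from these theorems, \citet{bleile2026} show that complete no-trek information about a sparse Erd\H{o}s--R\'enyi directed acyclic graph (DAG) leaves $2^{\Theta_{\mathbb P}(d)}$ feasible DAGs. Appendix~\ref{app:count} gives a short proof of this estimate as well, with better constants.
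\end{remark}

\section{Conclusion and Outlook}

The zero set of the PSTrek penalty is determined by the supports of the columns of a matrix, and its invexity follows from monotonicity and scaling. The invexity proof makes no reference to graphs. For a new penalty, it is therefore enough to check differentiability and the implication in Lemma~\ref{lem:comp}. The implication holds even for the spectral radius, which is not a power series in the matrix entries (Appendix~\ref{app:further}). As in the original work, the conclusions apply to the penalty only and need not survive the addition of a score.

\appendix

\section{Proofs and Additional Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:char}}\label{app:char}

\begin{proof}
Fix $W\in\D_{a,\phi}$ and put $A=\phi(W)$.

(i) By (F1), there are a submultiplicative norm and a number $r$ with $\norm{A}<r<R_a$. On the complex ball $\norm{Z}<r$, we have $\rho(Z)<R_a$ and $\norm{a_kZ^k}\leq a_kr^k$ for $k\geq1$. Thus $f_a$ is a uniform limit of polynomial maps on this ball, and it is smooth by (F2). Since $\phi$ is $C^1$, a neighborhood of $W$ lies in $\D_{a,\phi}$, and $f_a(\phi(\cdot))$ is $C^1$ there. Hence so are $h_{a,\phi}$ and $g_{a,\phi}$.

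(ii) The matrix $A$ is non-negative and has the same support as $W$. So $(A^k)_{vi}>0$ exactly when $G_W$ has a directed walk of length $k$ from $v$ to $i$. A shortest walk has length at most $d-1$, and $a_0,\dots,a_{d-1}>0$. Therefore the $i$th column of $f_a(A)$ is non-negative with support $\an(i)$. The inner product $h_{a,\phi}(W)_{ij}$ of columns $i$ and $j$ thus vanishes exactly when $\an(i)\cap\an(j)=\emptyset$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:invex}}\label{app:invex}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $S(A)=\sum_{k\geq1}a_kA^k$, so that $f_a=a_0I+S$. Summing \eqref{eq:powers} with weights $a_k$ gives $0\leq S(B)\leq cS(A)$. Because $I_{ij}=0$ for $i\neq j$,
\[
  P=a_0(S_{ij}+S_{ji})+(S^\top S)_{ij}
  \qquad\text{or}\qquad
  P=\trace S.
\]
All terms are non-negative. Each linear term at $B$ is at most $c$ times its value at $A$, and for the quadratic term the factor is $c^2\leq c$.
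\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:invex}]
Fix $W\in\D$. By radial admissibility, we can choose $\kappa>0$ so small that
\begin{equation}\label{eq:kappa}
  x\phi'(x)>\kappa\,\phi(x)
\end{equation}
for the finitely many non-zero entries $x$ of $W$ and the finitely many mappings $\phi$ in $F$. Then $\phi(tx)-t^\kappa\phi(x)$ has value zero and positive derivative at $t=1$, so it is negative immediately to the left of $1$. Since also $\phi(0)=0$, all $t<1$ sufficiently close to $1$ satisfy
\[
  \phi(tW)\leq t^\kappa\phi(W)\qquad\text{for each of the mappings }\phi,
\]
and $tW$ lies in the open set $\D$. Lemma~\ref{lem:comp} with $c=t^\kappa$, applied to each summand, yields
\begin{equation}\label{eq:scaling}
  0\leq F(tW)\leq t^\kappa F(W).
\end{equation}
As $F$ is differentiable by Theorem~\ref{th:char}(i),
\[
  \inner{\nabla F(W)}{W}
  =\lim_{t\uparrow1}\frac{F(W)-F(tW)}{1-t}
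  \geq\lim_{t\uparrow1}\frac{1-t^\kappa}{1-t}\,F(W)
  =\kappa F(W)\geq0.
\]
If $\nabla F(W)=0$, then $F(W)=0$, so $W$ minimizes the non-negative function $F$.
\end{proof}

\subsection{Further consequences}\label{app:further}

\begin{remark}[An explicit invexity map]
In the definition of \citet{hanson1981}, invexity asks for a map $\eta$ with $F(U)-F(W)\geq\inner{\nabla F(W)}{\eta(U,W)}$ for all $U,W\in\D$. \citet{bleile2026} obtain one from the general characterization by stationary points. With $\kappa=\kappa(W)$ from \eqref{eq:euler}, one can simply take $\eta(U,W)=-W/\kappa$, because
\[
  F(U)-F(W)\geq-F(W)\geq\inner{\nabla F(W)}{-W/\kappa}.
\]
\end{remark}

\begin{remark}[Weak Polyak--\L{}ojasiewicz inequality]
Suppose that all mappings satisfy $x\phi'(x)\geq\kappa_0\phi(x)$ on $\R$ for a constant $\kappa_0>0$. Then \eqref{eq:kappa} holds for every $\kappa\in(0,\kappa_0)$. Letting $\kappa\uparrow\kappa_0$ gives
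\[
  \kappa_0F(W)\leq\inner{\nabla F(W)}{W}\leq\norm{\nabla F(W)}_F\norm{W}_F.
\]
This recovers the quantitative bound of \citet{bleile2026}, which they derive by a further application of the product rule to the trek monomials.
\end{remark}

\begin{remark}[Non-smooth penalties]
The derivation of \eqref{eq:scaling} uses no differentiability of $F$, and none of $\phi$ at zero. It therefore allows the mapping $\phi(x)=|x|$ studied by \citet{wei2020}. It also allows summands $\rho(\phi(W))$, the spectral acyclicity penalty of \citet{lee2019} and \citet{nazaret2024}. Indeed, $0\leq B^k\leq c^kA^k$ and Gelfand's formula $\rho(A)=\lim_k\norm{A^k}_F^{1/k}$ give $\rho(B)\leq c\rho(A)$. For all these combinations, \eqref{eq:scaling} shows that every local minimizer is a zero of $F$. The same is true of every point at which $F$ is differentiable with zero gradient.
\end{remark}

\section{Additional Material: Combinatorial Viewpoint}\label{app:count}

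Fix $\gamma>0$ and let $d\geq\gamma+1$. The random DAG $G_d$ contains each edge $i\to j$ with $i<j$ independently with probability $p=\gamma/(d-1)$. Call a DAG on $[d]$ \emph{feasible} if every pair of nodes that it joins by a trek is also joined by a trek in $G_d$, and let $N_d$ be the number of feasible DAGs. \citet{bleile2026} bound $N_d$ from below through a chromatic number and from above through a recursion for second moments of path counts. Two direct counts suffice.

\begin{proposition}[Size of the feasible space]
For all $\varepsilon,\delta>0$, with probability at least $1-\delta-\gamma/(2\varepsilon^2d)$,
\[
  \frac{\gamma}{2}-\varepsilon
  \;\leq\;\frac{\log_2N_d}{d}\;\leq\;
  \frac{\log_23}{\delta}\,C_\gamma,
  \qquad\text{where } C_\gamma=\frac{e^{2\gamma}-1-2\gamma}{4\gamma}.
\]
In particular, $\log_2N_d=\Theta_{\mathbb P}(d)$.
\end{proposition}

\begin{proof}
Let $M$ be the number of edges of $G_d$, and let $T$ be the number of unordered pairs of distinct nodes that it joins by a trek. Every subset of the edges of $G_d$ gives a feasible DAG. Conversely, a feasible DAG can have edges only on the $T$ pairs, each of which has three possible states. Hence $2^M\leq N_d\leq3^T$. The binomial variable $M$ has mean $\gamma d/2$ and variance at most $\gamma d/2$. By Chebyshev's inequality, the lower bound fails with probability at most $\gamma/(2\varepsilon^2d)$.

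If distinct nodes $i$ and $j$ are joined by a trek, choose directed paths to $i$ and $j$ from their largest common ancestor $v$. These paths meet only in $v$. Their union has end nodes $i$ and $j$, some number $m\geq1$ of edges, and $m+1$ nodes, of which $v$ is the smallest. Since labels increase along edges, the union is determined by its node set and an unordered split of the other $m$ nodes into two possibly empty arms. There are thus $\binom{d}{m+1}2^{m-1}$ candidates, each present with probability $p^m$. Using $\binom{d}{m+1}\leq d(d-1)^m/(m+1)!$, we obtain
\[
  \E[T]\leq\sum_{m\geq1}\binom{d}{m+1}2^{m-1}p^m
  \leq d\sum_{m\geq1}\frac{2^{m-1}\gamma^m}{(m+1)!}
  =C_\gamma d.
\]
By Markov's inequality, the upper bound fails with probability at most $\delta$.
\end{proof}

The bound $N_d\leq3^T$ is an observation of \citet{bleile2026}, and treks whose arms meet only at the source are the familiar simple treks \citep{sullivant2010}. The constant $C_\gamma$ replaces $e^{2\gamma+\gamma^2}$ in the original upper bound. The constant $\gamma/2$ replaces the smaller value $\frac12\bigl(\gamma/(1-e^{-\gamma})-1\bigr)$ in the original lower bound.

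\end{document}
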